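# Sinkhorn Ambiguity Sets as Intersections of KL and Wasserstein Balls: Sharp Radii and Consequences for Robust Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how Sinkhorn ambiguity sets relate to the classical balls around the kernel-smoothed data. A Sinkhorn ball of normalized radius $r$ lies in both the Kullback–Leibler (KL) ball and the Wasserstein ball of radius $r$ centered at the Gaussian kernel density estimate. We prove a converse. For $n$ samples in $\mathbb R^d$, the intersection of these two balls lies in the Sinkhorn ball whose radius is larger by a factor of order
$$1+\log(1+1/r)+\sqrt{m\log(1+1/r)},\qquad m=\min\{d,\log n\}.$$
This order is optimal for every $n\ge2$, $d\ge1$ and $r>0$. We then study the radius at which Sinkhorn robust hypothesis testing breaks down. It is at most of order $W+m^{1/3}W^{2/3}$, where $W$ is the normalized squared Wasserstein distance between the two smoothed samples, and this bound is attained up to a factor $m^{o(1)}$. In particular, a test can have vanishing worst-case error over Sinkhorn balls although a perturbation of $m^{-1/4+o(1)}$ bandwidths makes the two smoothed samples identical. The exponent $1/4$ is optimal.

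## 1 Introduction

Robust hypothesis testing seeks a detector that stays reliable when the distributions under both hypotheses are known only approximately [1]. Its guarantee depends on the ambiguity sets. KL balls protect against reweighting of probability mass [2], and Wasserstein balls protect against its displacement [3]. Balls in the Sinkhorn discrepancy [4] are increasingly used because their least-favorable distributions are continuous [5, 6].

Zhang, Liu and Wang [7] recently gave a generative method for Sinkhorn distributionally robust hypothesis testing (SDRHT). The kernel-smoothed data $\mathbb P^\epsilon$ plays two roles in their work. Their duality proof places the Sinkhorn ball inside a KL ball centered at $\mathbb P^\epsilon$. Their generator reaches its members by Wasserstein-optimal maps starting from $\mathbb P^\epsilon$. This suggests a question:

> *Is a Sinkhorn ball just the set of distributions that are close to $\mathbb P^\epsilon$ in both senses?*

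The comparisons we know do not answer it. The inclusions in [7] and [8] bound the Sinkhorn ball only from outside. Entropic Talagrand inequalities [9] bound an entropic cost by entropies relative to an invariant measure, so they do not vanish at $\mathbb P^\epsilon$. The closest work is the Wasserstein continuity of entropy of Polyanskiy and Wu [10], which has a Lipschitz constant of order $\sqrt d$. An adaptation of their argument gives our bound for $r\ge1$. As $r\to0$ it gives only the order $\sqrt r$, whereas the correct order is $r\log(1/r)$.

Our contributions are as follows.

- **Reverse Inclusion:** We bound the Sinkhorn discrepancy by the KL divergence and the Wasserstein distance to $\mathbb P^\epsilon$. The bound does not depend on the diameter or the separation of the data.
- **Optimal Radius:** We prove a matching lower bound simultaneously in the sample size, the dimension and the radius.
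- **Breakdown of Robust Tests:** We find the optimal exponents that relate Sinkhorn robustness of a test to robustness against perturbations of its input.

Section 2 introduces the ambiguity sets, Section 3 compares them, and Section 4 treats testing. Section 5 concludes. The proofs of the theorems are in the appendix.

**Notations.** We write $\mathrm{KL}(\cdot\|\cdot)$ for relative entropy, $W_2$ for the quadratic Wasserstein distance, and $\Gamma(\cdot,\cdot)$ for the set of couplings. The constants $c,C>0$ are absolute unless stated otherwise, and $\asymp$ denotes equality up to such constants. We identify a distribution with its density. Empirical distributions may contain repeated points.

## 2 Ambiguity Sets around the Kernel-Smoothed Data

Let $\widehat{\mathbb P}$ be an empirical distribution of at most $n$ points in $\mathbb R^d$, where $n\ge2$, and let $m=\min\{d,\log n\}$. For $\epsilon>0$, put $K_x=\mathcal N(x,\epsilon I)$ and $\mathbb P^\epsilon=\mathbb E_{x\sim\widehat{\mathbb P}}K_x$.

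**Definition 1 (Normalized Discrepancies).** For a distribution $\mathbb Q$, let
$$S(\mathbb Q)=\inf_{\gamma\in\Gamma(\widehat{\mathbb P},\mathbb Q)}\mathbb E_{x\sim\widehat{\mathbb P}}\,\mathrm{KL}(\gamma_x\|K_x),\qquad H(\mathbb Q)=\mathrm{KL}(\mathbb Q\|\mathbb P^\epsilon),\qquad W(\mathbb Q)=\frac{W_2^2(\mathbb Q,\mathbb P^\epsilon)}{2\epsilon},$$
where $\gamma_x$ is the conditional law given $x$. Define
$$\mathbb B_r=\{\mathbb Q:S(\mathbb Q)\le r\},\qquad \mathbb I_r=\{\mathbb Q:H(\mathbb Q)\le r,\ W(\mathbb Q)\le r\}.\qquad\Diamond$$

Let $\mathcal S_\epsilon$ be the Sinkhorn discrepancy with cost $\frac12|x-z|^2$ and Lebesgue reference measure [7, Definition 2]. Then $S=\mathcal S_\epsilon/\epsilon+\frac d2\log(2\pi\epsilon)$, and $\mathbb B_r$ is the ambiguity set of [7, Proposition 1] with $r=\bar\rho/\epsilon$.

**Proposition 1 (Forward Inclusion).** *We have $\max\{H,W\}\le S$, and hence $\mathbb B_r\subseteq\mathbb I_r$.*

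Indeed, both $\mathrm{KL}$ and $W_2^2$ are jointly convex, and Talagrand's inequality [11] gives $W_2^2(\gamma_x,K_x)\le2\epsilon\,\mathrm{KL}(\gamma_x\|K_x)$.

Neither constraint alone controls $S$. A discrete $\mathbb Q$ can have arbitrarily small $W$, while $S=\infty$. For two data points moving apart, $\mathbb Q=K_{x_1}$ has $H\le\log2$, while $S\ge W\to\infty$.

## 3 Sharp Comparison of the Ambiguity Sets

The two constraints together do control $S$.

**Theorem 1 (Reverse Inequalities).** *For every $\mathbb Q$ with finite $H$ and $W$:*

*(I) $\;S\le H+12\sqrt{W(m+H+W)}$;*

*(II) $\;S\le C\sqrt{1+m/L}\,\big(H+LW+e^{-L}\big)$ for every $L\ge1$.*

Part (II) is the main estimate, and its proof is in Appendix A.2. It uses a Markov kernel that adds noise of variance about $1/\sqrt{L(m+L)}$ and nearly preserves all the Gaussians $K_x$ at once.

Let $\Sigma(n,d,r)$ be the smallest radius such that $\mathbb I_r\subseteq\mathbb B_{\Sigma(n,d,r)}$ for every sample of at most $n$ points in $\mathbb R^d$. By scaling, it does not depend on $\epsilon$.

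**Theorem 2 (Optimal Radius).** *For all $n\ge2$, $d\ge1$ and $r>0$,*
$$\Sigma(n,d,r)\asymp r\big(1+\Lambda+\sqrt{m\Lambda}\big),\qquad \Lambda=\log(1+1/r).$$

The proof is in Appendix A.3. There are four regimes.

| Radius | Order of $\Sigma/r$ |
|---|---|
| $r\ge m$ | $1$ |
| $1\le r\le m$ | $\sqrt{m/r}$ |
| $e^{-m}\le r\le 1$ | $\sqrt{m\log(e/r)}$ |
| $r\le e^{-m}$ | $\log(e/r)$ |

Thus, once $r\ge\log n$, a Sinkhorn ball and the intersection agree up to an absolute factor in the radius, in any dimension. For any loss, the minimax risk over the sets $\mathbb I_r$ lies between the Sinkhorn minimax risks at radii $r$ and $\Sigma$.

Theorem 1 also applies directly to the generators of [7]. Let $\mathbb Q=(\nabla\varphi)_\#\mathbb P^\epsilon$ with $\varphi$ smooth and strongly convex, and let $Z\sim\mathbb P^\epsilon$. Brenier's theorem and a change of variables give
$$W=\frac{\mathbb E|\nabla\varphi(Z)-Z|^2}{2\epsilon},\qquad H=\mathbb E\log\frac{\mathbb P^\epsilon(Z)}{\mathbb P^\epsilon(\nabla\varphi(Z))\det\nabla^2\varphi(Z)}.$$
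Two ordinary expectations therefore bound $S$ from both sides, with no entropic transport problem to solve.

## 4 Breakdown Radius of the Robust Test

Consider two samples of sizes $n_0,n_1$, with discrepancies $S_0,S_1$ and smoothed distributions $\mathbb P_0^\epsilon,\mathbb P_1^\epsilon$. In this section, $m=\min\{d,\log(n_0+n_1)\}$. Define
$$r^\star=\inf_{\mathbb Q}\max\{S_0(\mathbb Q),S_1(\mathbb Q)\},\qquad W_{01}=\frac{W_2^2(\mathbb P_0^\epsilon,\mathbb P_1^\epsilon)}{2\epsilon}.$$
The two Sinkhorn balls are disjoint for $r<r^\star$. For $r>r^\star$ they meet, so no test beats guessing.

**Theorem 3 (Breakdown Radius).**

*(I) For all samples, $\;W_{01}/4\le r^\star\le19\big(W_{01}+m^{1/3}W_{01}^{2/3}\big)$.*

*(II) For every $\beta\in(0,1/2)$ there is $C_\beta$ with the following property. For all integers $1\le j\le\bar m$, there are samples with $d\le\bar m$ and $\log(n_0+n_1)\le\bar m$ such that*
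$$r^\star\ge j,\qquad W_{01}\le C_\beta\, j\,(j/\bar m)^{1/2-\beta}.$$
*For these samples, one test has both worst-case errors at most $(r+\log2)/j$ over the Sinkhorn balls of any radius $r$.*

The proof is in Appendix A.4. The samples in (II) attain the upper bound in (I) up to a factor $O_\beta(\bar m^\beta)$.

To see the consequence for adversarial attacks, take $j=\lceil\log\bar m\rceil$. At any fixed radius, the Sinkhorn worst-case error tends to zero. Yet a perturbation of root-mean-square size $O_\beta(\sqrt\epsilon\,\bar m^{-1/4+\beta})$ turns $\mathbb P_0^\epsilon$ into $\mathbb P_1^\epsilon$, which defeats every test. Conversely, by (I), $r^\star\ge1$ forces any such perturbation to have size at least $c\sqrt\epsilon\,m^{-1/4}$. The robustness to attacks observed on the datasets of [7] therefore has no dimension-free counterpart in the worst case.

## 5 Conclusions and Discussions

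A Sinkhorn ball is equivalent to the intersection of a KL ball and a Wasserstein ball around the kernel-smoothed data, and Theorem 2 gives the exact order of the loss in radius. Theorem 3 identifies how much protection against input perturbations a Sinkhorn guarantee implies.

Several questions remain. We have not optimized the constants, and Theorem 3 leaves a factor $m^{o(1)}$. Our extremal samples are built from error-correcting codes, so typical data may allow smaller factors. The proofs also rely on the quadratic cost.

## Appendix A: Technical Analyses and Proofs

By scaling, we set $\epsilon=1$ and write $\mu=\mathbb P^\epsilon$. The vectors $G,G'$ are independent standard Gaussians. We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_\nu g\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^g.\tag{DV}$$

### A.1 A Denoiser and a Smoothing Kernel

**Lemma 1 (Denoiser).** *There is a measurable $\hat x:\mathbb R^d\to\mathbb R^d$ such that $\mathbb E\exp(|\hat x(x+\sqrt2G)-x|^2/16)\le e^m$ for every data point $x$.*

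*Proof.* The identity map gives $(4/3)^{d/2}\le e^d$. The nearest data point equals $x+v$ only if $\sqrt2\,G\cdot v\ge|v|^2/2$, which has probability at most $e^{-|v|^2/16}$. This choice therefore gives at most $n$. ∎

Let $M$ be the law of $(X,Z)$, where $X\sim\widehat{\mathbb P}$ and $Z\sim K_X$. Add an independent standard Gaussian $\omega$ and put $\xi=(Z,\omega)$. Let $\bar M$ be the law of $(X,\xi)$, and $\bar\mu$ the law of $\xi$. Define
$$A=Z+\omega,\qquad U=\hat x(A)-X,\qquad V=(Z-\omega-X)/\sqrt2.$$
Under $\bar M$, the vector $V$ is standard Gaussian and independent of $(X,A)$.

For $s\in(0,1/2]$, define
$$N_{(z,\omega)}=\mathcal N\Big(z+\tfrac s2\big(\hat x(z+\omega)-z+\omega\big),\ \tfrac{s(2-s)}2I\Big),\qquad b=\frac{sU}{\sqrt2(1-s)},\qquad R=e^{-b\cdot V-|b|^2/2}.$$
This kernel estimates $X$ from one half of the observation and refreshes the noise in the other half. Sample splitting is used similarly in sample amplification [14].

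**Lemma 2 (Smoothing Kernel).**

*(I) $\mathrm{KL}(N_{(z+\Delta,\omega-\Delta)}\|N_{(z,\omega)})\le|\Delta|^2/s$.*

*(II) If $(X,\xi)\sim R\bar M$ and $Y\sim N_\xi$, then $(X,Y)\sim M$.*

*(III) If $\lambda\ge1$ and $32\lambda^2s^2\le1$, then $\mathbb E_{\bar M}[R^{-\lambda}\mid X]\le\exp(32\lambda^2s^2m)$.*

*Proof.* In (I), the means differ by $(1-s)\Delta$ and the variance is at least $s/2$.

For (II), write
$$Y-X=\tfrac12(A-X)+\tfrac1{\sqrt2}\big[(1-s)(V+b)+\sqrt{s(2-s)}\,G'\big].$$
Under $R\bar M$, the law of $(X,A)$ is unchanged, and $V+b$ is standard Gaussian and independent of it. Hence $Y-X$ is standard Gaussian and independent of $X$.

For (III), we have $\mathbb E[R^{-\lambda}\mid X,A]=e^{(\lambda^2+\lambda)|b|^2/2}\le e^{2\lambda^2s^2|U|^2}$. Apply Lemma 1 and Jensen's inequality. ∎

### A.2 Proof of Theorem 1

Let $\pi_z$ be the law of $X$ given $Z=z$ under $M$. For a function $u$ on the data points, define
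$$\psi_u(z)=\log\mathbb E_{\widehat{\mathbb P}}\,e^{u(X)+X\cdot z-|X|^2/2},\qquad f_u=\psi_0-\psi_u,\qquad \pi_z^u=e^{u+f_u(z)}\pi_z.$$
Then $\psi_u$ is convex, $f_u$ is bounded, and $\pi_z^u$ is a probability distribution with mean $\nabla\psi_u(z)$. The chain rule gives
$$S-H=\inf\Big\{\mathbb E_{z\sim\mathbb Q}\,\mathrm{KL}(\gamma_z\|\pi_z):\ \mathbb E_{z\sim\mathbb Q}\gamma_z=\widehat{\mathbb P}\Big\}.\tag{1}$$

Couple $Z\sim\mu$ and $Z'\sim\mathbb Q$ optimally, independently of $\omega$. Put $\Delta=Z'-Z$, so that $\mathbb E|\Delta|^2=2W$. Let $\xi'=(Z',\omega-\Delta)$ have law $\bar{\mathbb Q}$. The points $\xi$ and $\xi'$ have the same value of $A$. By the chain rule and convexity,
$$\mathrm{KL}(\bar{\mathbb Q}\|\bar\mu)\le H+W.\tag{2}$$

Set $q_u(z,\omega)=\mathbb E_{X\sim\pi_z^u}|\hat x(z+\omega)-X|$. This bounds $|\nabla\psi_u(z)-\hat x(z+\omega)|$. Let $\nu$ be any law of $\xi$, and put $k=\mathrm{KL}(\nu\otimes\pi^u\|\bar M)$ and $\ell=4\sqrt{m+L}$. Lemma 1 implies $\mathbb E_{\bar M}e^{(|U|-\ell)_+^2/16}\le1+e^{-L}$. Jensen's inequality and (DV) therefore give
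$$\mathbb E_\nu q_u^2\le16(m+k),\qquad \mathbb E_\nu(q_u-\ell)_+^2\le16(k+e^{-L}).\tag{3}$$

**Proof of part (I).** Take $\gamma_{z'}=\mathbb E[\pi_Z\mid Z'=z']$ in (1). By convexity,
$$S-H\le\mathbb E\,\mathrm{KL}(\pi_Z\|\pi_{Z'})\le\mathbb E\big[(\nabla\psi_0(Z')-\nabla\psi_0(Z))\cdot\Delta\big]\le\mathbb E\big[(q_0(\xi')+q_0(\xi))|\Delta|\big].$$
By (2), (3) and Cauchy–Schwarz, this is at most $8\sqrt{2W(m+H+W)}$. ∎

For part (II), let $\Phi(v)=e^v-1-v$ and define
$$B(u)=\mathbb E_{\mathbb Q}f_u-\mathbb E_\mu f_u,\qquad J(u)=\mathbb E_M\Phi\big(u(X)+f_u(Z)\big),\qquad F(u)=\mathbb E_{\mu}\mathrm{KL}(\pi_Z^u\|\pi_Z).$$
Since $\mathbb E_Me^{u+f_u}=1$, we also have $J(u)=-\mathbb E_{\widehat{\mathbb P}}u-\mathbb E_\mu f_u$.

**Lemma 3 (Dual Estimate).** *There is an absolute $C_1\ge1$ such that, for all $u$ and all $L\ge1$,*
$$B(u)\le\tfrac12J(u)+C_1\mathcal E,\qquad\text{where}\quad\mathcal E=\frac{F(u)}L+T(H+LW+e^{-L}),\quad T=\sqrt{1+m/L}.$$

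*Proof.* Write $f=f_u$ and $w=f(Z')-f(Z)$, so that $B=\mathbb Ew$. Fix $\eta=1/100$.

**Step 1: Large increments.** Convexity of $\psi_0$ and $\psi_u$ gives
$$w\le(\nabla\psi_0(Z')-\nabla\psi_u(Z))\cdot\Delta\le(q_0(\xi')+q_u(\xi))|\Delta|.$$
Since $\ell^2=16LT^2$, we have $2\ell|\Delta|\le T+16TL|\Delta|^2$. Consequently,
$$w-T\le(16T+1)L|\Delta|^2+\big[(q_0(\xi')-\ell)_+^2+(q_u(\xi)-\ell)_+^2\big]/L.$$
By (2) and (3),
$$\mathbb E(w-T)_+\le C\mathcal E.\tag{4}$$

**Step 2: A cutoff.** Take $\lambda=4L/\eta$ and $s=1/(6\lambda T)$ in Lemma 2. Put
$$\chi=\min\{1,e^\eta R\},\qquad\kappa=-\log\chi,\qquad\theta=u(X)+f(Z).$$
Since $m/T^2\le L$, Lemma 2(III) gives $\mathbb E[e^{\lambda\kappa}-1\mid X]\le e^{-4L}e^{m/T^2}\le e^{-3L}$. The measure $e^\theta\bar M=\bar\mu\otimes\pi^u$ has relative entropy $F$ with respect to $\bar M$. Using (DV) for the last inequality below, we obtain
$$\mathbb E[1-\chi\mid X]\le\mathbb E[\kappa\mid X]\le\eta e^{-3L},\qquad\mathbb E[e^\theta\kappa]\le(F+e^{-3L})/\lambda.\tag{5}$$

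Next, $\Phi(\theta)\le e^\theta-\theta$ and $-\mathbb E[\theta\mid X]\le1+\mathbb E[\Phi(\theta)\mid X]$. Split $\theta$ into $\mathbb E[\theta\mid X]$ and its fluctuation. Apply Cauchy–Schwarz and the Gaussian Poincaré inequality to the fluctuation. This gives
$$\mathbb E[(1-\chi)\Phi(\theta)]\le\mathbb E[e^\theta\kappa]+\eta e^{-3L}(1+J)+e^{-3L/2}\|\nabla f\|_{L^2(\mu)}.$$
We have $|\nabla f|\le q_0+q_u$, so (3) bounds the last norm by $8\sqrt m+4\sqrt F$. Since $\sqrt m\le T\sqrt L$, it follows that
$$\mathbb E[(1-\chi)\Phi(\theta)]\le\eta J+C\mathcal E.\tag{6}$$

**Step 3: Smoothing changes $f$ little.** Let $Y\sim N_\xi$ and $D=f(Y)-f(Z)$. Define
$$\chi_0=\mathbb E[\chi\mid\xi],\qquad\chi_u=\mathbb E[e^\theta\chi\mid\xi],\qquad\alpha=\log(\chi_0/\chi_u).$$
Jensen's inequality and (5) give $\mathbb E|\alpha|\le\mathbb E\kappa+\mathbb E[e^\theta\kappa]\le C\mathcal E$.

By Lemma 2(II), $\mathbb E[\chi\Phi(\theta+D)]\le e^\eta J$. Also $\Phi(\theta+D)-\Phi(\theta)=e^\theta(e^D-1)-D$, and $X,Y$ are independent given $\xi$. Together with (6), these facts yield
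$$\mathbb E[\chi_u(e^D-1)-\chi_0D]\le(e^\eta-1)J+\mathbb E[(1-\chi)\Phi(\theta)]\le3\eta J+C\mathcal E.$$
The integrand on the left equals $\chi_0\Phi(D-\alpha)-(\chi_u-\chi_0)-\chi_0\alpha$, and $\chi_u-\chi_0\le1-\chi_0$. Hence $\mathbb E[\chi_0\Phi(D-\alpha)]\le3\eta J+C\mathcal E$.

Let $\mathcal G=\{\xi:\chi_0\ge1/2\}$. By (5), $\bar\mu(\mathcal G^c)\le2e^{-3L}$. The function $\Psi(v)=\min\{v^2,|v|\}$ is $2$-Lipschitz and at most $3\Phi$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}\Phi(D-\alpha)]\le6\eta J+C\mathcal E,\qquad\mathbb E[\mathbf 1_{\mathcal G}\Psi(D)]\le18\eta J+C\mathcal E.\tag{7}$$

**Step 4: Comparing the two endpoints.** Let $\operatorname{clip}$ denote projection onto $[-2T,2T]$, and set
$$g(z,\omega)=\mathbb E_{y\sim N_{(z,\omega)}}\operatorname{clip}(f(y)-f(z)).$$
We split
$$B=\mathbb E[w+g(\xi')-g(\xi)]+\mathbb E[g(\xi)-g(\xi')].\tag{8}$$

For the first term, fix $(\xi,\xi')$. Regard $D=f(y)-f(Z)$ and $D^+=\max\{D,-T\}$ as functions of $y$, and write $N_\xi[\cdot]$ for integration in $y$. Since $w+\operatorname{clip}(D-w)\le D^++(w-T)_+$, Lemma 2(I) and (DV) give
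$$w+g(\xi')\le(w-T)_++|\Delta|^2/s+\log N_\xi[e^{D^+}].$$
With $\alpha^+=\max\{\alpha,-T\}$, the inequality $\log v\le v-1$ gives
$$\log N_\xi[e^{D^+}]\le N_\xi[D^++\Phi(D^+-\alpha^+)]\le N_\xi[D^++\Phi(D-\alpha)].$$
The last step holds because $D^+-\alpha^+$ lies between $0$ and $D-\alpha$. Moreover, $D^+-\operatorname{clip}(D)\le(|D|-T)_+\le\Psi(D)$. Thus
$$w+g(\xi')-g(\xi)\le(w-T)_++|\Delta|^2/s+N_\xi[\Phi(D-\alpha)+\Psi(D)].$$
We use this bound on $\mathcal G$, and the trivial bound $(w-T)_++5T$ off $\mathcal G$. By (4), (7) and $1/s\le CTL$, the first term of (8) is at most $24\eta J+C\mathcal E$.

For the second term, apply (DV) to $-g/(2T)$. Using (2) and $e^v\le1+v+v^2$ on $[-1,1]$, we get
$$\mathbb E[g(\xi)-g(\xi')]\le2T(H+W)+\mathbb Eg(\xi)^2/(2T).$$
Here $g^2\le\min\{4T^2,\,2T\,N_\xi[\Psi(D)]\}$. By (7), the second term is at most $18\eta J+C\mathcal E$. Since $42\eta<1/2$, the lemma follows. ∎

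**Proof of part (II).** We integrate along $\mathbb Q_t=(1-t)\mu+t\mathbb Q$, as in [12]. Define
$$a(t)=\max_u\{\mathbb E_{\widehat{\mathbb P}}u+\mathbb E_{\mathbb Q_t}f_u\}=\max_u\{tB(u)-J(u)\}.$$
The maximum is attained. Indeed, the objective is invariant under adding a constant to $u$. Normalize $\max u=0$. Then $f_u(z)\le-\log\min_x\pi_z(x)$, which grows at most linearly in $z$, so the objective tends to $-\infty$ as $\min u\to-\infty$.

At a maximizer $u_t$, stationarity gives $\mathbb E_{\mathbb Q_t}\pi_Z^{u_t}=\widehat{\mathbb P}$. Hence $a(t)=\mathbb E_{\mathbb Q_t}\mathrm{KL}(\pi_Z^{u_t}\|\pi_Z)$, and (1) gives $S-H\le a(1)$.

The function $a$ is convex, continuous and nonnegative on $[0,1]$, with $a(0)=0$. It is therefore nondecreasing, and $a'(t)=B(u_t)$ almost everywhere. Since $a(t)\ge0$ and $\mathbb Q_t\ge(1-t)\mu$,
$$J(u_t)\le B(u_t),\qquad F(u_t)\le a(1)/(1-t).$$
Apply Lemma 3 to $u_t$ with $8C_1L/\sqrt{1-t}$ in place of $L$. For almost every $t$,
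$$a'(t)\le\frac{a(1)}{4\sqrt{1-t}}+2C_1\sqrt{1+m/L}\,\Big(H+\frac{8C_1LW}{\sqrt{1-t}}+e^{-L}\Big).$$
Integrating over $[0,1]$ and absorbing $a(1)/2$ into the left side completes the proof. ∎

### A.3 Proof of Theorem 2

The upper bound follows from Theorem 1(I) when $r\ge1$, and from Theorem 1(II) with $L=1+\Lambda$ when $r<1$.

For the lower bound, (DV) gives, for every bounded $f$,
$$S(\mathbb Q)\ge\mathbb E_{\mathbb Q}f-\mathbb E_{x\sim\widehat{\mathbb P}}\log\mathbb E_{K_x}e^f.\tag{9}$$

We use the cube $\mathsf C=\{\pm\frac12\}^k$ and the mixture $p=2^{-k}\sum_{x\in\mathsf C}K_x$. Put $\iota(x,z)=\log(K_x(z)/p(z))$. Under $z\sim K_x$, up to sign changes of the noise, it equals
$$\iota(G)=\sum_{i=1}^k\log\frac2{1+e^{-1/2-G_i}}.$$
Each summand is concave and increasing, with slope at least $1/3$ when $G_i\le0$. By Hoeffding's inequality, at least $k/4$ coordinates are nonpositive except with probability $e^{-k/8}$. Hence, for $\vartheta>0$,
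$$\Pr\{\iota(G-\vartheta\mathbf 1)>\iota(G)-\vartheta k/12\}\le e^{-k/8}.\tag{10}$$

**Lemma 4 (Extremal Reweighting).** *Let $k\ge1$ be an integer, $\delta\in(0,1/40]$, and $l=\log(1/\delta)$. There are a sample of at most $e^k$ points in $\mathbb R^k$ and a distribution $\mathbb Q$ such that $\max\{H,W\}\le C_2\delta/l$, where $C_2\ge1$ is absolute. For a suitable $f$, the right side of (9) is at least $c\,\delta\sqrt{1+k/l}$.*

*Proof.* **Step 1: Two classes.** We construct empirical distributions $P_0,P_1$, with smoothed densities $p_0,p_1$, and a number $h\ge1$ with $h\asymp\sqrt{1+k/l}$. Writing $\delta_t=\int\min\{e^tp_0,p_1\}$, they will satisfy
$$\delta/3\le\delta_0\le2\delta,\qquad\delta_h\le10\delta.\tag{11}$$
Let $C_0\ge144$ be a large constant. If $k\le C_0l$, take two single points at the distance for which $\delta_0=\delta$, and take $h=1$.

Otherwise, let $P_0$ be uniform on $\mathsf C$, so that $p_0=p$. Define $\Upsilon(\tau)=\mathbb E\min\{1,e^{\tau-\iota(G)}\}$. Then $\Upsilon(0)\le\mathbb Ee^{-\iota(G)/2}\le e^{-ck}\le\delta$. Also $\Upsilon(k\log2)=1$ and $\Upsilon(\tau+\log2)\le2\Upsilon(\tau)$. So there is $\tau=j\log2$, with an integer $0\le j\le k$, such that $\delta\le\Upsilon(\tau)\le2\delta$.

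Let $P_1$ be uniform on $\frac12\mathcal C$, where $\mathcal C$ is a uniformly random subgroup of $\{\pm1\}^k$ of order $2^j$. For $x=\frac12\mathbf 1$, symmetry gives $\delta_t=\mathbb E_{K_x}\min\{1,e^tp_0/p_1\}$.

Now $p_1/p_0$ equals $e^{\iota(x,\cdot)-\tau}$ plus a nonnegative remainder. The remainder has mean at most $1$ over $\mathcal C$, because each nonidentity element belongs to $\mathcal C$ with probability at most $2^{j-k}$. Thus $\delta_t\le\Upsilon(\tau+t)$, and Jensen's inequality gives
$$\mathbb E_{\mathcal C}\delta_0\ge\mathbb E\frac1{2+e^{\iota(G)-\tau}}\ge\frac{\Upsilon(\tau)}3.$$
Fix a subgroup with $\delta_0\ge\delta/3$.

Take $\vartheta=(kl)^{-1/2}$ and $h=\vartheta k/12\ge1$. Apply (10), then a Gaussian change of measure and Hölder's inequality with exponent $l$:
$$\Upsilon(\tau+h)\le e^{-k/8}+\mathbb E\min\{1,e^{\tau-\iota(G-\vartheta\mathbf 1)}\}\le\delta+(2\delta)^{1-1/l}e^{(l-1)\vartheta^2k/2}\le10\delta.$$
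This proves (11).

In both cases, set
$$\widehat{\mathbb P}=\tfrac12(P_0+P_1),\qquad\mathbb Q=\mu+20\delta(p_1-p_0).$$
The sample has two points in the first case, and $2^{k+1}\le e^k$ points in the second.

**Step 2: $H$ and $W$ are small.** First, $H\le\int(\mathbb Q-\mu)^2/\mu\le1600\delta^2$.

For $W$, we use the logarithmic gain for small sets familiar from [15]. Let $\rho$ be $\frac34$-strongly log-concave. The Bakry–Émery criterion [13] gives $\mathrm{Ent}_\rho(g^2)\le\frac83\mathbb E_\rho|\nabla g|^2$ and $\mathrm{Var}_\rho\,g\le\frac43\mathbb E_\rho|\nabla g|^2$.

Let $0\le\phi\le1$ with $\mathbb E_\rho\phi=\delta_0$, so that $\mathbb E_\rho e^{\phi\log(1/\delta_0)}\le2$. For centered $g$, (DV) gives
$$\log(1/\delta_0)\,\mathbb E_\rho[g^2\phi]\le\mathrm{Ent}_\rho(g^2)+\log2\cdot\mathbb E_\rho g^2\le4\mathbb E_\rho|\nabla g|^2.$$
By Cauchy–Schwarz, for arbitrary $g$,
$$\Big|\mathbb E_\rho g-\frac{\mathbb E_\rho[g\phi]}{\delta_0}\Big|^2\le\frac{4\,\mathbb E_\rho|\nabla g|^2}{\delta_0\log(1/\delta_0)}.\tag{12}$$

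Let $\sigma=\min\{p_0,p_1\}$. Apply (12) with $\rho=p_0$ and $\phi=\sigma/p_0$. This is allowed because $-\nabla^2\log p_0\succeq\frac34I$. Next apply it with $\rho=K_x$ and $\phi=\sigma/p_1$, and average over $x\sim P_1$. Here $\mathbb E_{K_x}\phi=\delta_0$ for every such $x$, by symmetry.

These two bounds compare $\mathbb E_{p_0}g$ and $\mathbb E_{p_1}g$ with the same number $\int g\sigma/\delta_0$. Hence
$$|\mathbb E_{p_1}g-\mathbb E_{p_0}g|^2\le\frac{16\,\mathbb E_\mu|\nabla g|^2}{\delta_0\log(1/\delta_0)}.$$
Peyre's inequality [12, Theorem 1] states that
$$W_2(\mathbb Q,\mu)\le2\sup\{|\mathbb E_{\mathbb Q}g-\mathbb E_\mu g|:\ g\in C^1,\ \mathbb E_\mu|\nabla g|^2\le1\}.$$
With (11), it yields $W\le C\delta/l$.

**Step 3: $S$ is large.** Let $E=\{p_1>e^hp_0\}$ and $f=h\mathbf 1_E$. Then $\delta_h=e^hp_0(E)+p_1(E^c)$, and so
$$\mathbb E_{\mathbb Q}f\ge h(\tfrac12+20\delta-\delta_h),\qquad\log\mathbb E_{p_0}e^f\le\delta_h,\qquad\log\mathbb E_{p_1}e^f\le h.$$
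By Jensen's inequality, the right side of (9) is at least $h(20\delta-\delta_h)-\delta_h/2\ge5h\delta$. ∎

**Completing the lower bound.** Adding zero coordinates to the sample and independent standard Gaussian coordinates to $\mathbb Q$ preserves $H$, $W$ and (9). Put $r_0=C_2/(40\log40)$.

Suppose $r\le r_0$. Choose $\delta$ with $C_2\delta/l=r$, and take $k=\max\{1,\lfloor m\rfloor\}$. Since $1/r\le le^l$, we have $l\ge\max\{1,\Lambda/2\}$. Lemma 4 gives
$$\Sigma\ge cr\sqrt{l(l+k)}\ge c'r(1+\Lambda+\sqrt{m\Lambda}).$$

Suppose $r>r_0$. Since $\Lambda\le1/r$, it suffices to prove $\Sigma\ge c(r+\sqrt{rm})$. A single data point with a translated Gaussian has $S=H=W$, so $\Sigma\ge r$. This settles the claim if $j=\lfloor r/r_0\rfloor$ exceeds $m$.

Otherwise, take the $j$-fold product of Lemma 4 with $k=\lfloor m/j\rfloor$ and $\delta=1/40$. It has dimension at most $d$ and at most $n$ points. The quantities $H$, $W$ and the right side of (9) add over the factors. Hence $\Sigma\ge cj\sqrt k\ge c'\sqrt{rm}$. ∎

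### A.4 Proof of Theorem 3

Write $\mu_0,\mu_1$ for the two smoothed distributions.

**Proof of part (I).** The lower bound follows from Proposition 1 and the triangle inequality for $W_2$.

For the upper bound, assume $W_{01}>0$ and use the denoiser of the pooled sample. Let $\mathbb Q$ be the law of $Y\sim N_{\xi'}$, where $\xi'=(Z',\omega')\sim\mu_1\otimes\mathcal N(0,I)$.

Fix $i\in\{0,1\}$, and let $M,\bar M$ refer to sample $i$. Draw $(X,Z)\sim M$, and let $Z'=Z+\Delta$ be the image of $Z$ under the optimal map to $\mu_1$. Draw $\omega'$ independently, and put $\xi=(Z,\omega'+\Delta)$. The law $\nu$ of $(X,\xi)$ satisfies $\mathrm{KL}(\nu\|\bar M)\le W_{01}$.

Compare the law of $(X,\xi,Y)$ with $(R\bar M)\otimes N_\xi$, whose $(X,Y)$-marginal is $M$. For $s\le1/6$, data processing, Lemma 2 and (DV) give
$$S_i(\mathbb Q)\le\mathrm{KL}(\nu\|\bar M)+\mathbb E_\nu\log\frac1R+\frac{2W_{01}}s\le\frac{3W_{01}}s+32s^2m.$$
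Take $s=\frac16\min\{1,(W_{01}/m)^{1/3}\}$. ∎

**Proof of part (II).** We first treat $j=1$, by constructing samples with $\int\sqrt{\mu_0\mu_1}\le e^{-1}$ and $W_{01}\le C_\beta\bar m^{-1/2+\beta}$. For bounded $\bar m$, two points at distance $\sqrt8$ suffice. For large $\bar m$, we combine soft covering [16], secret sharing [17], and the noise sensitivity of recursive majority [18].

Fix a large integer $t$ and a prime $q>2t+1$. Implied constants may depend on them. Let $\zeta\to0$ and $k=\lceil\zeta^{-2}\log^4(1/\zeta)\rceil$. Call a quantity *negligible* if it decays faster than every power of $\zeta$.

**Step 1: Transmitting one symbol.** Let $\bar\iota$ and $\varsigma^2k$ be the mean and variance of $\iota(G)$. Put
$$y(x,z)=\frac{\iota(x,z)-\bar\iota}{\varsigma\sqrt k},\qquad N=\big\lceil e^{\bar\iota-2\varsigma\zeta\sqrt k}\big\rceil\le2^k.$$
For each symbol $v\in\mathbb F_q$, draw a list of $N$ independent uniform points of $\mathsf C$. Transmit $v$ as $z\sim K_x$, with $x$ uniform in its list.

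The law of $y=y(x,z)$ does not depend on $x$. We call the transmission

- *free* if $y\le-3\zeta$;
- *soft* if $-3\zeta<y\le\zeta$;
- *hard* if $y>\zeta$.

Separately, we call it *readable* if $y>-\zeta$. By the Berry–Esseen theorem, "readable" and "not hard" each have probability at least $\frac12+\frac\zeta4$. The probability of "soft" lies in $[\zeta,2\zeta]$. We claim that the lists can be fixed so that the following hold.

- **(a)** Except with negligible probability, no point $x'$ in another list has $y(x',z)>-\zeta$.
- **(b)** Given the type, the laws of $z$ under any two symbols are at squared $W_2$-distance that is negligible if free, $O(\zeta^2)$ if soft, and $O(k)$ if hard.

For (a), an independent uniform $x'$ has $\mathbb Ee^{\iota(x',z)}=1$. By Markov's inequality, the failure probability averaged over the lists is at most $2qe^{-\varsigma\zeta\sqrt k}$.

For (b), the hard case follows from second moments. In the free case, let $\nu_x$ be $K_x$ conditioned on being free. In the soft case, let $\nu_x$ be $K_x$ conditioned on being soft and then translated by $-2\vartheta x$, where $\vartheta=48\varsigma\zeta/\sqrt k$. This translation has length $48\varsigma\zeta$.

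In both cases $\int\nu_x^2/K_x\le2\zeta^{-2}$. By (10), $\nu_x$ differs negligibly from its restriction $\nu_x'$ to $\{y\le-3\zeta\}$. On that set $K_x/p\le Ne^{-\varsigma\zeta\sqrt k}$. By Cauchy–Schwarz, the expected $L^1$-distance between the averages of $\nu_x'$ over a list and over $\mathsf C$ is at most
$$\Big(\frac1N\,\mathbb E_x\int\frac{\nu_x'^2}p\Big)^{1/2}\le\big(2\zeta^{-2}e^{-\varsigma\zeta\sqrt k}\big)^{1/2},$$
which is negligible.

Fix lists for which these $O(q)$ quantities and the failure probabilities in (a) are all negligible. All fourth moments are polynomial in $1/\zeta$, so negligible $L^1$-distance implies negligible $W_2$-distance. This proves (b).

**Step 2: Sharing the hypothesis.** Take a complete $(2t+1)$-ary tree of height $h$, and place the hypothesis $i\in\{0,1\}$ at its root. A node with value $v$ draws a uniform polynomial over $\mathbb F_q$ of degree at most $t$ with constant term $v$. Its children receive the values at $1,\dots,2t+1$. Transmit the leaves independently by Step 1.

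The output law is a smoothed empirical distribution $\mu_i$ in dimension $d=k(2t+1)^h$. Each sample has at most $(qN)^{(2t+1)^h}$ points, so $\log(n_0+n_1)\le d$ for small $\zeta$.

The values $y$ at the leaves are i.i.d. and independent of the labeling. Give each internal node the median of its children's values $y$, and define its type by the same thresholds. Let
$$g(x)=\Pr\{\mathrm{Bin}(2t+1,x)>t\},\qquad\lambda=\max g'=g'(\tfrac12)=(2t+1)\binom{2t}t4^{-t},\qquad h_0=\lceil\log_\lambda(1/\zeta)\rceil.$$
Iterating $g$ multiplies a small bias above $\frac12$ by $\lambda(1+o(1))$. Moreover, $g(x)>x$ on $(\frac12,1)$, and the iteration converges at least quadratically near $1$. Hence there is $h=(1+o(1))h_0$, with $h\ge h_0$, for which the root is readable and not hard except with probability $O(\zeta^{10})$.

The tree has $\zeta^{-a+o(1)}$ leaves, where $a=\log(2t+1)/\log\lambda$. Since $a\to2$ as $t\to\infty$, we may assume $a<3$.

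Decode a leaf as $v$ if list $v$ is the only list containing a point $x'$ with $y(x',z)>-\zeta$. By (a), with probability $1-o(1)$ every readable leaf is decoded and no leaf is decoded wrongly. Any $t+1$ children determine their parent, so a readable root is then recovered. Thus $\int\sqrt{\mu_0\mu_1}\to0$.

**Step 3: Switching the hypothesis cheaply.** Condition on the types of all leaves, and suppose that the root is not hard. Starting from the root, recursively select $t+1$ children that are not hard, taking free children first.

There is a valid labeling with root value $1$ that vanishes at all unselected leaves. To construct it, use at each selected node the polynomial with the required constant term that vanishes at its $t$ unselected children. Adding this labeling maps the uniform labeling with root $0$ to the uniform labeling with root $1$.

Couple the transmissions leaf by leaf. By (b), the squared cost is $O(\zeta^2)$ for each selected soft leaf and negligible for every other leaf. If the root is hard, use an arbitrary coupling. That event contributes $O(\zeta^{10}d)=o(\zeta^2)$.

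It remains to count the selected soft leaves. Let $\sigma_\ell$ be the probability that a node at height $\ell$ is soft. Then $\sigma_\ell\le2\zeta\lambda^\ell$. Let $x_\ell$ be the expected number of soft leaves selected when starting from such a node, counting zero if the node is hard. A free node also contributes zero.

A soft child is selected only if at most $t$ of its siblings are free and at least $t$ are not hard. This requires either a soft sibling or exactly $t$ free siblings. By independence of the subtrees,
$$x_{\ell+1}\le(2t+1)\Big[\binom{2t}t4^{-t}+2t\sigma_\ell\Big]x_\ell=(\lambda+O(\sigma_\ell))\,x_\ell.$$
Since $x_0\le2\zeta$ and $\sum_{\ell<h_0}\sigma_\ell=O(1)$, we get $x_{h_0}=O(1)$. Therefore $x_h\le(2t+1)^{h-h_0}x_{h_0}=\zeta^{-o(1)}$. We have shown that
$$W_{01}\le\zeta^{2-o(1)},\qquad d=\zeta^{-2-a+o(1)}.$$
Choose $t$ and $a'>a$ with $2/(2+a')>\frac12-\beta$, and take $\zeta=\bar m^{-1/(2+a')}$. This settles the case $j=1$.

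**Step 4: Products.** For general $j$, take the $j$-fold product of the construction for $\lfloor\bar m/j\rfloor$. The bounds on $d$, the sample sizes and $W_{01}$ follow, and $\int\sqrt{\mu_0\mu_1}\le e^{-j}$. By Proposition 1,
$$r^\star\ge\inf_{\mathbb Q}\tfrac12\big[\mathrm{KL}(\mathbb Q\|\mu_0)+\mathrm{KL}(\mathbb Q\|\mu_1)\big]=-\log\int\sqrt{\mu_0\mu_1}\ge j.$$
Finally, the likelihood-ratio test of $\mu_0$ against $\mu_1$ has error events $E_i$ with $\mu_i(E_i)\le e^{-j}$. If $S_i(\mathbb Q)\le r$, then Proposition 1 and (DV) applied to $j\mathbf 1_{E_i}$ give $j\,\mathbb Q(E_i)\le r+\log2$. ∎
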